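# Cross-Entropy Clustering of Shapes and Packings of Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-entropy clustering (CEC) is meant to choose the number of clusters by itself. We determine how far this holds for global optima on uniform distributions. Let $\Omega\subset\mathbb R^N$, $N\ge2$, be the interior of a finite union of convex bodies, and suppose that it is not a disjoint union of balls. We prove that Spherical CEC of $\Omega$ always gains from one more cluster, and that its best cost with $k$ clusters exceeds the infimum by $k^{1-N/\delta_N+o(1)}$. Here $\delta_N\in(N-1,N)$ is the infimum of the exponents of complete packings of a cube by balls. If clusters of mass below $t$ are forbidden, every optimal partition has at least $t^{-\delta_N/N+o(1)}$ clusters as $t\to0$. If instead each cluster is charged $t$, we prove this bound together with a matching upper bound. For Gaussian CEC, when $\Omega$ is not a disjoint union of ellipsoids, we obtain polynomial lower bounds which we do not claim to be sharp.

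*Keywords:* clustering, cross-entropy, number of clusters, ball packing

## 1. Introduction

### 1.1. Motivation

Most clustering methods have to be told how many groups to look for. The cross-entropy clustering of Tabor and Spurek [1] tries to avoid this by charging for the code of the cluster label, so that superfluous clusters become unprofitable. The criterion is a form of the classification likelihood [2], and it also arises as a limit of Bayesian posterior scores [3]. Its opening illustration in [1] is the uniform density on a mouse-like set, where Spherical CEC reduces ten clusters to three.

The known bounds on the number of clusters restrict the scale of the coding densities. For a fixed covariance and bounded data, [1] bounds this number by the size of an $\varepsilon$-net. Related finiteness results hold for entropy-constrained quantizers [4] and for Dirichlet process mixtures [5]. The most general result we know is due to Dumont [6, Theorem 4.1]. It says that the optimal clustering stops changing after finitely many clusters, for a compact family of densities bounded above and below on a compact space. Dumont suggests that the assumptions might be weakened to include Gaussians.

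So let us ask what happens for the two main families of [1], in which the scale is free. We show that in dimension at least two the finiteness results do not extend to them, even for a square or for three overlapping discs. For Spherical CEC we also identify the power law which takes their place.

### 1.2. Main idea

On a uniform density all balls have the same cost per unit mass, whatever their size, and every other set costs more. Thus Spherical CEC tries to fill the data with disjoint balls. The difficulty of doing so is measured by a constant which goes back to Melzak [7] and Larman [8]:
$$
\delta_N:=\inf\Big\{s:\ \text{disjoint balls with }\sum_i r_i^s<\infty\text{ exhaust the unit cube up to a null set}\Big\}.
$$

However, clustering differs from packing in two ways.

* *Clusters are arbitrary measurable sets.* A large cluster can absorb the gaps around it, and a small deformation has only a quadratic cost.
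* *A lower bound on the cost does not count the clusters.* We must also show that an optimal partition really uses small clusters to lower its cost.

We prove that the same constant nevertheless governs CEC. An important step is that $\delta_N$ is local: no packing, however special, can do better near any point which it leaves uncovered. This is why the exponent does not depend on the shape. The use of limits of magnified configurations is borrowed from fractal geometry, see [9].

**Example 1.1.** Let $\Omega$ be a square, or a mouse-like union of three overlapping discs. The published estimates recalled in Section 3 give $1.03\le\delta_2\le1.3057$. Hence, for small $t$, optimal Spherical CEC with minimal cluster mass $t$ has more than $t^{-0.51}$ clusters. With a charge $t$ per cluster it has $t^{-\delta_2/2+o(1)}$ clusters. We do not compute $\delta_2$. If it is the exponent of the Apollonian packing, as conjectured in [7], then $\delta_2/2=0.6528\ldots$

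Our results concern global optima for continuous data. They do not contradict the experiments in [1], which use local search and usually remove clusters holding under three percent of the points.

### 1.3. Contents of the paper

In the next section we study a single cluster of a uniform density. We show that it can be split with profit unless it is a ball, or an ellipsoid in the Gaussian case. The third section concerns packings. We prove that $\delta_N$ is local, and that it still controls the uncovered volume when the balls are slightly enlarged.

The last section applies this to the sets $\Omega$ described in the abstract. We first show that Gaussian CEC with $k$ clusters stays at least $ck^{-6}$ above its infimum, unless $\Omega$ is a disjoint union of ellipsoids (Theorem 4.1). Then we obtain our main results, which give the exact exponent for Spherical CEC (Theorem 4.2) and the bounds on its number of clusters (Theorem 4.3).

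## 2. Cross-entropy of uniform densities

### 2.1. Excess cost

Throughout, $N\ge2$ and $p:=1+N/2$. We write $|U|$ for volume and $\omega$ for the volume of the unit ball. Balls and ellipsoids are open, and $\alpha B$ is the ball concentric with $B$ whose radius is $\alpha$ times larger. Positive constants $c,C$ may change from line to line. They depend only on $N$, the data set and the exponents under discussion.

Let $\mu$ be the uniform distribution on a bounded set $\Omega$. Both criteria considered here are scale invariant, so we assume $|\Omega|=1$. A *partition* is a finite division $\mathcal U=(U_i)_{i=1}^k$ of $\Omega$ into measurable sets of positive volume.

For a bounded set $U$ of positive volume, let $\mathrm m_U$ and $\Sigma_U$ be its mean and covariance, and put $D_U=\operatorname{tr}\Sigma_U$. Let $B_U=B(\mathrm m_U,r_U)$ be the ball of volume $|U|$. By [1, Sections 4.2 and 4.3], the spherical and Gaussian costs of $\mathcal U$ are
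$$
\sum_i|U_i|\Big[\tfrac N2\ln\tfrac{2\pi e}{N}-\ln|U_i|+\tfrac N2\ln D_{U_i}\Big],\qquad
\sum_i|U_i|\Big[\tfrac N2\ln(2\pi e)-\ln|U_i|+\tfrac12\ln\det\Sigma_{U_i}\Big].
$$

**Definition 2.1.** We put
$$
y(U):=\frac N2\ln\frac{(N+2)D_U}{Nr_U^2},\qquad
y_{\mathcal G}(U):=\frac12\ln\det\frac{(N+2)\Sigma_U}{r_U^2}.
$$
The *excess* of a set is $\operatorname{ex}(U):=|U|\,y(U)$, and that of a partition is $\operatorname{ex}(\mathcal U):=\sum_i\operatorname{ex}(U_i)$. We define $\operatorname{ex}_{\mathcal G}$ in the same way from $y_{\mathcal G}$.

The two costs equal $\operatorname{ex}(\mathcal U)$ and $\operatorname{ex}_{\mathcal G}(\mathcal U)$, respectively, plus the constant $\frac N2\ln\frac{2\pi e}{N+2}-\ln\omega$. The next observation contains the classical fact that the ball has the least moment of inertia.

**Observation 2.1.** *Let $v=|U|$ and $y=y(U)$.*

*a) We have $y\ge0$ and $|U\triangle B_U|\le Cv\sqrt y$. If $y\le1$ and $\theta>0$, then $|U\setminus(1+\theta)B_U|\le\operatorname{ex}(U)/(2\theta)$.*

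*b) If $U\subset\Omega$, then $\operatorname{ex}(U)\le v\,(C+\ln(1/v))$.*

*c) If $U$ lies in a ball $B$ and $v\ge(1-\vartheta)|B|$, then $y\le-p\ln(1-\vartheta)$.*

*Proof.* The function $q(x)=\|x-\mathrm m_U\|^2/r_U^2-1$ is negative exactly on $B_U$. Hence
$$
\int_{U\triangle B_U}|q|=\int_Uq-\int_{B_U}q=\frac{Nv}{N+2}\big(e^{2y/N}-1\big).
$$
Thus $y\ge0$, and for $y\le1$ the integral is at most $vy$. Now a) follows from Markov's inequality and the bound $|\{|q|<\sqrt y\}|\le Cv\sqrt y$. For $y>1$ the estimate of $|U\triangle B_U|$ is trivial.

For b) we use $D_U\le(\operatorname{diam}\Omega)^2$, and for c) we use $D_U\le D_B/(1-\vartheta)$. ∎

The function $y_{\mathcal G}$ is affine invariant. By the inequality of means, $y_{\mathcal G}\le y$, with equality when $\Sigma_U$ is a multiple of the identity. An affine map brings any $U$ to this position. Hence $y_{\mathcal G}\ge0$, and there is an ellipsoid $E_U$ with
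$$
|E_U|=|U|,\qquad |U\triangle E_U|\le C|U|\sqrt{y_{\mathcal G}(U)}.\tag{2.1}
$$

### 2.2. The price of a point

Up to a common additive constant, the code-length of a point $x$ in the cluster $U$ is
$$
\ell_U(x):=y(U)-p+\frac{N\|x-\mathrm m_U\|^2}{2D_U}
=y(U)-p+p\,e^{-2y(U)/N}\,\frac{\|x-\mathrm m_U\|^2}{r_U^2}.\tag{2.2}
$$
We call it the *price* of $x$. Note that $\int_U\ell_U=|U|(y(U)-1)$, and that $\sqrt{\ell_U+p}$ is Lipschitz with constant $\sqrt p/r_U$.

**Observation 2.2.** *For bounded sets $U,V$ of positive volume,*
$$
\operatorname{ex}(V)-\operatorname{ex}(U)\le\int_V\ell_U-\int_U\ell_U.
$$

*Proof.* We have $y(V)=y(U)+\frac N2\ln(D_V/D_U)+\ln(|U|/|V|)$. We apply $\ln u\le u-1$ to both logarithms and use $|V|D_V\le\int_V\|x-\mathrm m_U\|^2dx$. This gives $\operatorname{ex}(V)\le\int_V\ell_U+|U|$, which is the assertion. ∎

Thus it pays to move points of positive price into a new ball-shaped cluster. We now show that such points exist whenever $y(U)>0$.

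**Lemma 2.1.** *For every $\eta>0$ there is $a=a(\eta,N)\in(0,1]$ such that $y(U)\ge\eta$ implies*
$$
\int_U(\ell_U-a)_+\ge a|U|.
$$

*Proof.* We write $v,y,\ell$ for $|U|,y(U),\ell_U$. It suffices to bound $v^{-1}\int_U\ell_+$ below by a positive constant. For $y\ge2$ this follows from $\int_U\ell=v(y-1)$.

So let $\eta\le y<2$, and put $z=y/p<1$. By (2.2), for $u\ge0$,
$$
|\{\ell<u\}|=v\,e^y\,(1-z+u/p)^{p-1}.\tag{2.3}
$$
The ball $B'=\{\ell<0\}$ therefore has volume $bv$, where
$$
\ln b=pz+(p-1)\ln(1-z)\le z-z^2/2\le\ln(1+z).
$$
On $B'$ the function $-\ell$ has maximum $p(1-z)$ and mean $1-z$. Put $q=|U\setminus B'|/v$, so that $|B'\setminus U|=(b-1+q)v$. Then
$$
\frac1v\int_U\ell_-\ge(1-z)\big[b-p(b-1+q)\big]\ge(1-z)\big[1-(p-1)z-pq\big]\ge1-y+z^2-pq.
$$
Adding $v^{-1}\int_U\ell=y-1$, we get $v^{-1}\int_U\ell_+\ge z^2-pq$.

This suffices if $q\le q_0:=\eta^2/(2p^3)$. Otherwise we use (2.3) to choose $u=u(\eta,N)>0$ with $|\{0\le\ell<u\}|\le q_0v/2$. Then $\int_U\ell_+\ge uq_0v/2$. ∎

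**Theorem 2.1.** *Let $U\subset\Omega$ be measurable and of positive volume. Some splitting of $U$ into two parts lowers the spherical cost if and only if $U$ is not, up to a null set, a ball. The same holds for the Gaussian cost and ellipsoids.*

*Proof.* A ball has zero excess, so it cannot be improved. Any other set has $y(U)>0$ by Observation 2.1 a). By Lemma 2.1 it has a Lebesgue density point $x$ with $\ell_U(x)>0$.

Put $A=U\cap B(x,\rho)$. Observation 2.1 c) shows that $y(A)\to0$ as $\rho\to0$. By Observation 2.2, for small $\rho$,
$$
\operatorname{ex}(U\setminus A)+\operatorname{ex}(A)-\operatorname{ex}(U)\le|A|\big(-\ell_U(x)+o(1)\big)<0.
$$
In the Gaussian case we first make $\Sigma_U$ a multiple of the identity, and then use $y_{\mathcal G}\le y$ for the two parts. ∎

## 3. Many disjoint balls

### 3.1. The packing exponent

A *packing* is a family of pairwise disjoint balls. A point which lies in none of them is *uncovered*. A packing *fills* a set $W$ if it covers almost all of $W$. If moreover its balls lie in $W$, it is a *complete packing* of $W$.

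We use the following results of Larman. If a complete packing of the cube has $\sum r_i^s<\infty$, then its uncovered set has Hausdorff dimension at most $s$ [8]. The infimum of these dimensions exceeds $N-1$ [10], and is at least $1.03$ for $N=2$ [11]. Consequently
$$
\delta_N>N-1,\qquad\delta_2\ge1.03.\tag{3.1}
$$

**Definition 3.1.** A *shape* is the interior of a finite union of convex bodies, scaled to have volume one.

**Observation 3.1.** *Let $N-1<s\le N$.*

*a) Let $G$ be an open set whose boundary lies in the boundaries of $n$ convex bodies. If $G$ and these bodies have diameter at most $d$, then $G$ is, up to a null set, a disjoint union of cubes whose sides satisfy $\sum h_j^s\le Cnd^s$.*

*b) Suppose that the unit cube is, up to a null set, a disjoint union of balls with $\sum r_i^s<\infty$ and cubes with $\sum h_j^s<1$. Then $\delta_N\le s$.*

*Proof.* For a) we take the maximal dyadic cubes in $G$. Those of side $h$ lie within $Ch$ of $\partial G$, so there are at most $Cn(d/h)^{N-1}$ of them.

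For b) we repeat the decomposition inside every cube. The remaining volume and the contributions to $\sum r_i^s$ both decay geometrically. ∎

Let us apply a) to the cube with its closed inscribed ball removed. As $s\uparrow N$, the sum $\sum h_j^s$ tends to a number below one. Hence b) gives $\delta_N<N$. Part a) also shows that for every $s>\delta_N$, each shape has a complete packing with $\sum r_i^s<\infty$.

We will twice pass to a limit of packings which lie in a fixed bounded set. To do so we list the balls by nonincreasing radius, adding empty balls if necessary. The $n$-th radius is then at most $Cn^{-1/N}$. Along a subsequence all centers and radii converge, and the limit balls again form a packing.

### 3.2. The exponent is local

**Lemma 3.1.** *Let $N-1<s\le N$. If the unit ball has a complete packing by more than one ball with $\sum r_i^s<\infty$, then $\delta_N\le s$.*

*Proof.* We have $q:=\sum r_i^{s+1}<\sum r_i^N=1$. We substitute the packing into each of its own balls. After $n$ generations we obtain a complete packing with $\sum r^s<\infty$ and $\sum r^{s+1}=q^n$. We rescale it to a fixed ball containing $[0,2]^N$.

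Let $Q=z+(0,1)^N$, with $z$ uniform in $[0,1]^N$. A ball of radius $r$ meets $\partial Q$ with probability at most $4Nr$. So for some $z$ the balls meeting $\partial Q$ have $\sum r^s\le Cq^n$.

By Observation 3.1 a), for large $n$ their intersections with $Q$ decompose into cubes with $\sum h_j^s<1$. The rest of $Q$ is filled by whole balls, and Observation 3.1 b) applies. ∎

**Theorem 3.1.** *Suppose that a packing with $\sum r_i^s<\infty$ fills a neighborhood of an uncovered point. Then $s\ge\delta_N$.*

*Proof.* Assume the contrary. By (3.1) we may take $N-1<s<\sigma<\delta_N$. In particular $N/2<\sigma<N$. We may also assume that $0$ is uncovered and that the balls $B_i=B(c_i,r_i)$ fill $B(0,1)$.

Infinitely many balls meet $B(0,1/2)$. Indeed, otherwise $0$ lies on the boundary of one of them, and next to a nearby boundary point which is not a point of tangency there is an uncovered open set. Therefore, for every $\Lambda>4$, the set
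$$
I=\{i:\ 1-\|c_i\|\ge\Lambda r_i\}
$$
is nonempty.

Let us invert in the sphere $\partial B_i$ and rescale $B_i$ to the unit ball. For $j\ne i$, the ball $B_j$ becomes a ball inside the unit ball, of radius
$$
\rho_{ij}=\frac{r_ir_j}{d_{ij}^2-r_j^2}\le\frac12,\qquad\text{where } d_{ij}=\|c_i-c_j\|.
$$
We look for an $i$ such that these radii have a bounded sum of $\sigma$-th powers. The constants below do not depend on $\Lambda$.

*Balls with $r_j>r_i/2$.* Normalize $r_i=1$. A ball of radius $R$ at distance $D\ge1$ from $c_i$ has
$$
\rho_{ij}=\frac{R}{D(D+2R)}\le\min(1/D,\,R/D^2).
$$
In each dyadic range of $D$ there are at most $C$ balls with $R\ge D$. For each dyadic range of $R<D$ there are at most $C(D/R)^N$ more. Summing over these ranges, we get
$$
\sum_{j\ne i,\ r_j>r_i/2}\rho_{ij}^\sigma\le C\sum_D\Big(D^{-\sigma}+D^{N-2\sigma}\sum_{R\ge1/2}R^{\sigma-N}\Big)\le C.
$$

*Balls with $r_j\le r_i/2$.* Here $\rho_{ij}\le2r_ir_j/d_{ij}^2$. For fixed $j$, the sum of $(r_i/d_{ij})^{2\sigma}$ over one dyadic range of $r_i$ is at most $C$, because the balls are disjoint and $2\sigma>N$. Hence
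$$
\sum_{i\in I}r_i^s\sum_{j\in I,\ r_j\le r_i/2}\rho_{ij}^\sigma
\le C\sum_{j\in I}r_j^\sigma\sum_{i:\ r_i\ge2r_j}r_i^{s-\sigma}\Big(\frac{r_i}{d_{ij}}\Big)^{2\sigma}
\le C\sum_{j\in I}r_j^s.
$$
So for some $i\in I$ the inner sum on the left is at most $C$. We fix this $i$.

Every ball with $r_j\le r_i/2$ which meets $(\Lambda/4)B_i$ has $j\in I$, since $1-\|c_j\|\ge\Lambda r_i/2\ge\Lambda r_j$. We invert all the balls $B_j$, $j\ne i$, which meet $(\Lambda/4)B_i$. This gives a packing inside the unit ball which fills $\{4/\Lambda<\|x\|<1\}$, has radii at most $1/2$, and satisfies $\sum r^\sigma\le C$.

Now let $\Lambda\to\infty$ and pass to a limit packing. No volume is lost, since the balls after the $n$-th have total volume at most $Cn^{-(N-\sigma)/N}$. The limit is thus a complete packing of the unit ball with radii at most $1/2$ and $\sum r^\sigma<\infty$. Lemma 3.1 gives $\delta_N\le\sigma$, a contradiction. ∎

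**Remark 3.1.** The exponent of the Apollonian packing equals the dimension of its gasket [12], which is $1.3056\ldots$ [13]. By Theorem 3.1 it is an upper bound for $\delta_2$.

### 3.3. Enlarged balls

A cluster can cheaply take the points just outside its ball. We therefore need uncovered regions which keep away from all much larger balls.

**Lemma 3.2.** *Let $N-1<s<\delta_N$. There is $M=M(N,s)$ such that for every $A\ge1$ there is $\kappa>0$ with the following property.*

*Suppose that a packing leaves $0$ uncovered, and that its balls meeting $B(0,1)$ have radii at most $A$. Then for some $\rho\in[\kappa,1/8]$ there are at least $\rho^{-s}$ uncovered points $x_j$ such that the balls $B(x_j,\rho)$ are disjoint, lie in $B(0,1/2)$, and meet no ball of the packing of radius greater than $M\rho$.*

*Proof.* The number $M\ge4$ will be a power of two. Suppose that the assertion fails for packings $\mathcal B_n$ with $\kappa=1/n$. We discard the balls which miss $B(0,1)$ and pass to a limit packing $\mathcal B$. It also leaves $0$ uncovered.

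Let $W=B(0,1/4)$. Let $w(\rho)$ be the volume of the part of $W$ outside all balls of $\mathcal B$ of radius at least $\rho$. The balls with radii in $[R,2R)$ which come within distance $R$ of $W$ have total volume at most
$$
w(2R)+C_AR.\tag{3.2}
$$
The two terms bound their parts inside and outside $W$.

We claim that $\rho^{s-N}w(\rho)$ is unbounded over dyadic $\rho$. Otherwise $\mathcal B$ fills $W$, and by (3.2) its balls meeting $W$ satisfy $\sum r^\sigma<\infty$ for all $\sigma>s$. This contradicts Theorem 3.1.

By taking record values, we find arbitrarily small dyadic $\rho$ for which $\rho^{s-N}w(\rho)$ is arbitrarily large and
$$
w(R)\le(R/\rho)^{N-s}w(\rho)\quad\text{for all dyadic }R\ge\rho.
$$
The outer shell of width $4\rho$ around a ball $B$ of radius $r\ge M\rho$ has volume at most $C(\rho/r)|B|$. By (3.2), all these shells cover a part of $W$ of volume at most
$$
C\sum_{\substack{R\text{ dyadic}\\ M\rho\le R\le A}}\frac\rho R\big(w(2R)+C_AR\big)\le CM^{N-1-s}w(\rho)+C_A\,\rho\ln(1/\rho).
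$$
We fix $M$, independently of $A$, so that the first term is at most $w(\rho)/4$. For small $\rho$ the second is also at most $w(\rho)/4$, because $w(\rho)\ge\rho^{N-s}$ and $N-s<1$.

Consider the points of $W$ which lie in no ball of radius at least $\rho$, and are at distance at least $4\rho$ from every ball of radius at least $M\rho$. They have volume at least $w(\rho)/2$. A maximal $5\rho$-separated set of them consists of at least $c\,w(\rho)\rho^{-N}\ge\rho^{-s}$ points $z_j$.

For large $n$, no ball of $\mathcal B_n$ contains $B(z_j,\rho)$. By connectedness, $B(z_j,\rho)$ then contains a point $x_j$ uncovered by $\mathcal B_n$. For large $n$ it is also true that the balls of $\mathcal B_n$ of radius greater than $M\rho$ are at distance at least $3\rho$ from every $z_j$. The points $x_j$ thus satisfy the assertion for $\mathcal B_n$, a contradiction. ∎

The next observation supplies a starting point inside the data.

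**Observation 3.2.** *Let $\Omega$ be a shape which is not a disjoint union of balls. There are $\eta_0,R_0>0$ and a compact connected set $\Gamma\subset\Omega$ of positive volume with the following property. Every ball $B$ with $|B\setminus\Omega|\le\eta_0|B|$ has diameter at most $R_0$ and does not contain $\Gamma$. The same holds with ellipsoids in place of balls throughout.*

*Proof.* Let $\eta_0\le1/2$. Then half of $B$ lies in a slab of width $\operatorname{diam}\Omega$ perpendicular to its longest axis. This bounds the diameter.

Let $G$ be a component of $\Omega$ which is not a ball (an ellipsoid). We exhaust it by increasing compact connected sets $\Gamma_n$. If the assertion fails, there are $B_n\supset\Gamma_n$ with $|B_n\setminus\Omega|\to0$. A limit $B$ of these contains $G$ and satisfies $|B\setminus\Omega|=0$. Since $\Omega$ is the interior of its closure, $B\subset\Omega$. Hence $B=G$, a contradiction. ∎

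**Proposition 3.1.** *Let $\Omega$ be a shape which is not a disjoint union of balls, and let $N-1<s<\delta_N$. There is $\theta\in(0,1/3)$ such that every finite packing $\mathcal B$ whose balls satisfy $|B\setminus\Omega|\le\eta_0|B|$ obeys*
$$
\Big|\Omega\setminus\bigcup_{B\in\mathcal B}(1+3\theta)B\Big|+t\cdot\operatorname{card}\{B\in\mathcal B:|B|<t\}\ge c\,t^{1-s/N}\quad\text{for all }t\in(0,1].
$$

*Proof.* Put $\rho_0=\operatorname{dist}(\Gamma,\partial\Omega)$ and $A=\max(M,R_0/\rho_0)$. We take $\kappa$ from Lemma 3.2 and put $\theta=\kappa/(6A)$.

Call $B(x,\rho)$ a *window* if $x$ is uncovered and all balls of $\mathcal B$ meeting $B(x,\rho)$ have radius at most $A\rho$. Since $\Gamma$ is connected, it contains an uncovered point $x_0$. Then $B(x_0,\rho_0)\subset\Omega$ is a window.

By Lemma 3.2, a window $B(x,\rho)$ has disjoint child windows inside $B(x,\rho/2)$. Their radii lie in $[\kappa\rho,\rho/8]$, and the sum of the $s$-th powers of these radii is at least $\rho^s$.

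Let $\varepsilon=c_1t^{1/N}$, where $c_1$ is so small that $\varepsilon<\rho_0$ and $\omega(A\varepsilon)^N<t$. We subdivide the windows until their radii are at most $\varepsilon$. This gives at least $(\rho_0/\varepsilon)^s$ disjoint final windows, with radii in $[\kappa\varepsilon,\varepsilon]$. A ball of $\mathcal B$ which meets one of them has volume below $t$, and it meets at most $C$ of them.

It remains to show that a final window $B(x,\rho)$ which meets no ball contributes at least $ct$ to the first term. Take $B\in\mathcal B$ of radius $r$. Let $B(x',\rho')$ be the first window missing $B$ on the path from the initial window to $B(x,\rho)$. Either its parent meets $B$, or it is the initial window. In both cases $r\le A\rho'/\kappa$.

The ball $B(x,\rho/2)$ lies in $B(x',\rho'/2)$, so its distance from $B$ is at least $\rho'/2\ge3\theta r$. It therefore misses all the enlarged balls, and its volume is at least $ct$. ∎

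## 4. Clustering of shapes

### 4.1. Optimal partitions

From now on $\Omega$ is a shape. We consider two ways of limiting the number of clusters. The first is to allow at most $k$ of them. The second is to forbid small clusters, as in the implementation in [1], or to charge for each cluster.

**Definition 4.1.** Let $\tau,\lambda\ge0$, and suppose that $t:=\max(\tau,\lambda)\in(0,1)$. A partition is *$(\tau,\lambda)$-optimal* for Spherical CEC if it minimizes
$$
J(\mathcal U):=\operatorname{ex}(\mathcal U)+\lambda\operatorname{card}\mathcal U
$$
among the partitions whose clusters all have volume at least $\tau$. For Gaussian CEC we replace $\operatorname{ex}$ by $\operatorname{ex}_{\mathcal G}$.

Minimizers exist in all these problems. Only boundedly many clusters need to be considered. The moments of order at most two of the divisions of $\Omega$ into $k$ measurable sets form a compact set [14]. The excess is continuous in these moments, also at empty clusters by Observation 2.1 b), and the number of nonempty clusters is lower semicontinuous.

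**Observation 4.1.** *Let $\delta_N<s<N$. For small $t$ there is a partition into at most $Ct^{-s/N}$ clusters, each of volume at least $t$, with*
$$
\operatorname{ex}_{\mathcal G}(\mathcal U)\le\operatorname{ex}(\mathcal U)\le Ct^{1-s/N}\ln(1/t).
$$

*Proof.* Take a complete packing of $\Omega$ with $\sum r_i^s<\infty$. At most $Ct^{-s/N}$ of its balls have volume at least $t$, and we use these as clusters. The others have total volume at most $Ct^{1-s/N}$.

We shrink the largest ball so that it loses volume $t$, and collect all the remaining points in one cluster. Only this cluster has nonzero excess, and Observation 2.1 b) bounds it. ∎

In particular the infimum of the excess over all partitions is zero.

### 4.2. Gaussian Clustering

Here we do not obtain the exact exponent, but the curvature of ellipsoids gives a polynomial bound.

**Theorem 4.1.** *Let $\Omega$ be a shape which is not a disjoint union of ellipsoids. Every partition into $k$ clusters satisfies*
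$$
\operatorname{ex}_{\mathcal G}(\mathcal U)\ge ck^{-6}.
$$
*Consequently, as $t=\max(\tau,\lambda)\to0$, every $(\tau,\lambda)$-optimal partition for Gaussian CEC has at least $t^{-(1-\delta_N/N)/6+o(1)}$ clusters.*

*Proof.* Write $X=\operatorname{ex}_{\mathcal G}(\mathcal U)$, $E_i=E_{U_i}$ and $g=\sum_i\mathbf 1_{E_i}-\mathbf 1_\Omega$. By (2.1) and the Cauchy–Schwarz inequality,
$$
\|g\|_1\le\sum_i|U_i\triangle E_i|\le C\sqrt X.\tag{4.1}
$$
We may assume that $X$ is below a small constant.

We take $\Gamma,\eta_0,R_0$ from Observation 3.2 for ellipsoids. By (4.1), the sets $U_i\setminus E_i$ and the clusters with $|U_i\triangle E_i|>\eta_0|U_i|$ together have volume below $|\Gamma|/2$. So do the clusters of volume below $|\Gamma|/(2k)$. Hence some ellipsoid, say $E_1$, meets $\Gamma$ and satisfies
$$
|E_1|\ge c/k,\qquad|E_1\setminus\Omega|\le\eta_0|E_1|.
$$
It does not contain $\Gamma$, so it has a boundary point $x_0\in\Gamma$.

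Let $T$ be an affine map which sends $E_1$ to the unit ball and $x_0$ to $(0,\ldots,0,1)$. Since $\operatorname{diam}E_1\le R_0$, the set $T\Omega$ contains a ball of constant radius around this point. Write $x=(x',x_N)$ and $h(x')=\sqrt{1-\|x'\|^2}$. For a small constant $\rho$ and $0<u\le\rho$, the function
$$
\chi(x)=\mathbf 1_{\{\|x'\|<\rho\}}\big(1-|x_N-h(x')|/u\big)_+
$$
is supported in $T\Omega$. Let $h_i^+$ and $h_i^-$ describe the upper and lower boundaries of $TE_i$ over its projection. Integrating along vertical lines, we get
$$
\int(g\circ T^{-1})\,\partial_N\chi=\sum_i\int\big[\chi(x',h_i^+(x'))-\chi(x',h_i^-(x'))\big]dx'.
$$

The term with $h_1^+=h$ is a positive constant. Each function $h_i^--h$ has second derivative at least $1$ along lines. On every line, the set $\{|h_i^--h|<u\}$ therefore consists of at most two intervals, each of length at most $4\sqrt u$. So the negative terms total at most $Ck\sqrt u$.

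We take $u=c/k^2$ with $c$ small, so that the integral is at least a positive constant. Since $|\partial_N\chi|\le1/u$, we obtain $\|g\|_1\ge c|E_1|u\ge ck^{-3}$. Now (4.1) gives the first assertion. The second follows because, by Observation 4.1, the minimum of $J$ is at most $t^{1-\delta_N/N+o(1)}$. ∎

### 4.3. Spherical Clustering

We now pass from arbitrary clusters to disjoint balls. Let $n_t(\mathcal U)$ be the number of clusters of volume below $t$, and put
$$
P_a(\mathcal U):=\sum_i\int_{U_i}(\ell_{U_i}-a)_+.
$$

**Proposition 4.1.** *Let $\Omega$ be a shape which is not a disjoint union of balls, and let $N-1<s<\delta_N$. There are $a,c\in(0,1]$ such that for every partition $\mathcal U$ and every $t\in(0,1]$,*
$$
\min\big(\operatorname{ex}(\mathcal U),P_a(\mathcal U)\big)+t\,n_t(\mathcal U)\ge c\,t^{1-s/N}.
$$

*Proof.* We take $\theta$ from Proposition 3.1, and let $\eta\in(0,1)$ be small in terms of $\theta$ and $\eta_0$. Call a cluster *round* if $y(U_i)\le\eta$. We write $B_i=B_{U_i}$ and $r_i=r_{U_i}$.

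We go through the round clusters in order of nonincreasing radius. We keep $(1-\theta)B_i$ if it misses all the balls kept before. The result is a packing, and by Observation 2.1 a) it satisfies the assumption of Proposition 3.1.

Suppose that $j$ was rejected because of a kept $i$. Then $B_i\cap B_j$ contains a ball of radius $\theta r_j$. Since the clusters are disjoint,
$$
\omega(\theta r_j)^N\le|B_i\setminus U_i|+|B_j\setminus U_j|\le C\sqrt\eta\,r_i^N.
$$
For small $\eta$ this forces $r_j\le\theta r_i$. Every point of $(1+\theta)B_j$ is then within $(1-\theta)r_i+2r_j\le(1+\theta)r_i$ of the center of $B_i$.

As $1+\theta\le(1+3\theta)(1-\theta)$, the enlarged kept balls cover $(1+\theta)B_j$ for every round cluster. Let
$$
Z=\Omega\setminus\bigcup_{U_j\text{ round}}(1+\theta)B_j.
$$
Proposition 3.1, applied with $2^{-N}t$, gives $|Z|+t\,n_t(\mathcal U)\ge ct^{1-s/N}$.

It remains to compare $|Z|$ with the two quantities. For a round cluster, Observation 2.1 a) gives $\operatorname{ex}(U_i)\ge2\theta|U_i\cap Z|$. For any other, $\operatorname{ex}(U_i)\ge\eta|U_i|$. Hence $\operatorname{ex}(\mathcal U)\ge c|Z|$.

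We may assume that $e^\eta\le1+\theta$. Then (2.2) gives $\ell_{U_i}\ge p\theta\ge2\theta$ on $Z$ for every round cluster. To the others we apply Lemma 2.1, decreasing $a$ so that $a\le\theta$. This yields $P_a(\mathcal U)\ge a|Z|$. ∎

**Theorem 4.2.** *Let $\Omega$ be a shape which is not a disjoint union of balls. For every $k$, each optimal partition for Spherical CEC with at most $k$ clusters uses all $k$ of them. As $k\to\infty$, its excess is*
$$
k^{1-N/\delta_N+o(1)}.
$$

*Proof.* For $N-1<s<\delta_N$ we apply Proposition 4.1 with $t=(c/(2k))^{N/s}$. Then $t\,n_t(\mathcal U)\le\frac c2t^{1-s/N}$, so the excess is at least a constant times $k^{1-N/s}$.

For $\delta_N<s<N$, Observation 4.1 with $t=(C/k)^{N/s}$ gives excess at most $Ck^{1-N/s}\ln k$ for large $k$. We let $s$ tend to $\delta_N$ from both sides.

Since the excess is positive, some cluster is not a ball. By Theorem 2.1 an optimal partition cannot leave a cluster unused. ∎

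### 4.4. Spherical CEC with removal of clusters

We are now ready to count the clusters. The idea is that, in an optimal partition, points of high price can occur only near small clusters or near $\partial\Omega$.

**Theorem 4.3.** *Let $\Omega$ be a shape which is not a disjoint union of balls. Let $\mathcal U$ be a $(\tau,\lambda)$-optimal partition for Spherical CEC, with $k$ clusters. Then, as $t=\max(\tau,\lambda)\to0$:*

*a) $J(\mathcal U)=t^{1-\delta_N/N+o(1)}$;*

*b) $k\ge t^{-\delta_N/N+o(1)}$;*

*c) if $\lambda\ge\tau$, then $k=t^{-\delta_N/N+o(1)}$.*

*Proof.* Either $t=\lambda$ or $n_t(\mathcal U)=0$, so $J(\mathcal U)\ge\operatorname{ex}(\mathcal U)+t\,n_t(\mathcal U)$. Thus a) follows from Proposition 4.1 and Observation 4.1. Part c) follows from a), b) and $\lambda k\le J(\mathcal U)$.

To prove b), we fix $N-1<s<\delta_N$, take $a$ from Proposition 4.1, and put $L=\ln(1/t)$. We will show that for small $t$,
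$$
P_a(\mathcal U)\le CL^2\big(kt+t^{1/N}\big).\tag{4.2}
$$
Since $1-s/N<1/N$, Proposition 4.1 then gives $k\ge ct^{-s/N}/L^2$, and b) follows.

We define $\varepsilon$ by $\omega\varepsilon^N=10t/a$. We choose constants $\vartheta\in(0,1/4]$ and $K\ge1+10/a$ such that
$$
-p\ln(1-2\vartheta)\le\frac a4,\qquad
\sqrt{p+a}-\sqrt p\,\Big(\frac{10}{aK}\Big)^{1/N}\ge\sqrt{p+\frac a2}.\tag{4.3}
$$
Call a cluster *large* if its volume is at least $Kt$, and let $S$ be the union of the other clusters. For $x\in U_i$ we put $f(x)=\ell_{U_i}(x)$ and $F(x)=f(x)+p\ge0$. Since $\int_{U_i}F=\operatorname{ex}(U_i)+\frac N2|U_i|$, Observation 2.1 b) gives
$$
|S|\le Kkt,\qquad\int_SF\le CktL.\tag{4.4}
$$

*Step 1: tiny clusters.* At most one cluster has volume below $t/L^2$. This is clear if $t=\tau$. If $t=\lambda$, gluing two such clusters would add at most $Ct/L$ to the excess and save $\lambda$. We call this cluster, if it exists, *exceptional*.

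*Step 2: comparison of prices.* For almost every $x$ in a large cluster,
$$
f(x)\le\ell_V(x)\quad\text{for every cluster }V.\tag{4.5}
$$
Otherwise, by Observation 2.2, moving a small set of such points to $V$ would lower $J$. From now on we ignore the null set where (4.5) fails.

A cluster $V$ which is not exceptional has $(\varepsilon/r_V)^2\le CL^2$. Suppose that $x$ lies in a large cluster, $z$ lies in such a $V$, and $\|x-z\|\le C\varepsilon$. Then (4.5) and the Lipschitz bound for $\sqrt{\ell_V+p}$ give
$$
F(x)\le2F(z)+CL^2.\tag{4.6}
$$

*Step 3: interior points.* Let $\Omega_\varepsilon=\{x:B(x,\varepsilon)\subset\Omega\}$, and let
$$
H=\{x\in\Omega_\varepsilon\setminus S:\ f(x)\ge a\}.
$$
Fix $x\in H$ and put $A=B(x,\varepsilon)\setminus S$. By (4.5), the Lipschitz bound and (4.3), we have $f\ge a/2$ on $A$.

Suppose that $|A|\ge(1-2\vartheta)\omega\varepsilon^N$, so that $|A|\ge5t/a$. We make $A$ a new cluster. This is allowed, since $A$ and the remainder of each large cluster have volume at least $t$. By Observations 2.2 and 2.1 c), the change in $J$ is at most
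$$
-\frac a2|A|+\frac a4|A|+\lambda<0,
$$
which contradicts optimality.

So $S$ occupies at least a fraction $2\vartheta$ of $B(x,\varepsilon)$. For small $t$, a fraction at least $\vartheta$ remains after removing the exceptional cluster. Averaging (4.6) over this part, we get
$$
F(x)\le\frac1{\vartheta\omega\varepsilon^N}\int_{B(x,\varepsilon)\cap S}(2F+CL^2).
$$
We integrate over $x\in H$ and use (4.4). This gives
$$
\int_{\Omega_\varepsilon\cup S}(f-a)_+\le\int_HF+\int_SF\le CktL^2.\tag{4.7}
$$

*Step 4: boundary points.* Every $x\in\Omega$ lies in one of the convex bodies which define $\Omega$. By shrinking a fixed ball of that body towards $x$, we find a ball of radius $\varepsilon$ inside $\Omega_\varepsilon\cap B(x,C\varepsilon)$. At least half of it lies outside the exceptional cluster. For $x\notin S$, averaging (4.6) therefore gives
$$
F(x)\le C\varepsilon^{-N}\int_{\Omega_\varepsilon\cap B(x,C\varepsilon)}(f-a)_++CL^2.
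$$
We integrate over $\Omega\setminus(\Omega_\varepsilon\cup S)$, which has volume at most $C\varepsilon$. By (4.7) the result is at most $CL^2(kt+\varepsilon)$. Together with (4.7), this proves (4.2). ∎

**Remark 4.1.** For $\lambda=0$ we prove the lower bound on the number of clusters, but no matching upper bound for the exact minimizers. By a) and Observation 4.1, however, $\tau^{-\delta_N/N+o(1)}$ clusters are enough to reach the optimal excess up to a factor $\tau^{o(1)}$.

To conclude, on a shape which is not a disjoint union of balls, the number of clusters in optimal Spherical CEC is set by the threshold or the charge which the user supplies. It grows as a power of that parameter. In the case of a charge, the exponent is exactly $\delta_N/N$ for every such shape.
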